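# A Short Proof of the Extended Eaves Theorem for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen and Sheu characterized, by a recession condition on a subset of the constraints, when a convex quadratic function is bounded from below on a nonempty set defined by finitely many convex quadratic inequalities. We prove their theorem, together with its affine-subspace version, in two short steps. For necessity, a smallest subset of the constraints that preserves a lower bound already satisfies the condition. For sufficiency, one orthogonal projection makes a level set compact. No canonical form, duality theorem or attainment theorem is used, and attainment follows as a corollary. The subset is nonempty when the objective is unbounded from below on the whole space, as the original proof assumes. In general, the empty subset has to be admitted.

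2020 *Mathematics Subject Classification.* 90C20, 90C25.

*Key words and phrases.* convex quadratic constraints, boundedness, Eaves theorem, recession cone.

## 1. Introduction

The subject of this note is the problem

$$
\begin{aligned}
&\min && f_0(x)=x^TQ_0x+2(b^0)^Tx+\beta_0\\
&\ \text{s.t.} && f_i(x)=x^TQ_ix+2(b^i)^Tx+\beta_i\le 0,\qquad i\in I=\{1,\dots,m\},
\end{aligned}
\tag{1.1}
$$

in which $x\in\mathbb R^n$ and every $Q_i$ is symmetric and positive semidefinite. For $J\subset I$, put $J_0=J\cup\{0\}$ and

$$
C_J=\{x\mid f_i(x)\le0,\ \forall\, i\in J\},\qquad
K_J=\{v\mid Q_iv=0,\ (b^i)^Tv\le 0,\ \forall\, i\in J_0\}.
$$

Thus $C_I$ is the feasible set and $C_\emptyset=\mathbb R^n$. The cone $K_J$ is the one written $0^+C_{J_0}$ in [9], and it is given by the formula in Section 2 of that paper. It is the recession cone of $\{x\in C_J\mid f_0(x)\le\alpha\}$ whenever this level set is nonempty.

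If the constraints are linear and consistent, the theorem of Eaves [5] (see also Dostál [4]) says that (1.1) is bounded from below exactly when

$$
Q_0v=0,\quad (b^i)^Tv\le0\ \ (i\in I)\quad\Longrightarrow\quad (b^0)^Tv\ge0. \tag{1.2}
$$

For quadratic constraints, Kim, Tam and Yen [6] gave a necessary condition and separate sufficient ones. Nguyen, Nguyen and Sheu [9] closed the gap with the following result.

**Theorem 1.1** ([9, Theorem 1.1]). *Let $C_I\ne\emptyset$. Then $f_0$ is bounded from below on $C_I$ if and only if some subset $J\subset I$, possibly empty, satisfies*

$$
v\in K_J\quad\Longrightarrow\quad (b^i)^Tv=0,\quad\forall\, i\in J_0. \tag{1.3}
$$

*If $f_0$ is unbounded from below on $\mathbb R^n$, every such $J$ is nonempty.*

The statement printed in [9] always requires $J\neq\emptyset$, but its proof assumes that $f_0$ is unbounded from below on $\mathbb R^n$ (Assumption A3 there). Under that assumption the two statements coincide. Without it, the printed "only if" part can fail, as Example 2.2 shows.

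Before [9], boundedness was decided by computation. One route is the duality theory of $l_p$ programming; see Terlaky [12]. Another is the algorithm of Caron and Obuchowska [3], which repeatedly identifies implicit equalities in a linear system and which, as observed in [9], amounts to a search for a set satisfying (1.3). Obuchowska [10] gave conditions in the same algorithmic form for wider classes of functions.

The only published proof of Theorem 1.1 in the above form that we know is the one in [9]. It begins by bringing $f_0$ to a canonical form. For necessity, it obtains a minimizer from the attainment theorem of Luo and Zhang [7], shows by perturbing along a segment that one constraint can be deleted, and repeats the deletion. For sufficiency, it cuts a level set by a succession of hyperplanes, compares the infima on parallel sections, and applies the calculus of recession cones.

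Our proof needs none of these constructions. We name the set $J$ at the outset: it is a smallest set of constraints that keeps $f_0$ above a fixed number. A single inequality then yields all the equalities in (1.3), for the objective and the constraints together. The converse takes one projection and one convergent subsequence. Beyond linear algebra, only the compactness of closed bounded subsets of $\mathbb R^n$ is used.

The underlying devices are classical. Restoring a discarded constraint by moving far along a recession direction is the inductive step of Luo and Zhang [7]. It reappears in Belousov and Klatte [1] and Bertsekas and Tseng [2], and it is close to the reduction made in [3]. Factoring out directions of constancy and normalizing a divergent sequence are standard in existence theory; see [11, Sections 8 and 27]. Passing to a minimal subsystem is familiar from the study of infeasible systems, and the affine subspace in Theorem 3.1 comes from [9]. Our contribution is the arrangement. The attainment argument of [7] runs the deletion step and the limit step together, in an induction with a case distinction. Once they are separated and $J$ is chosen minimal, each step is needed only once and proves one half of Theorem 1.1.

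Section 2 contains two examples. Section 3 proves Theorem 1.1 in a form that includes [9, Theorem 3.1], and then deduces attainment and the results of [4, 6]. Section 4 adds a remark on the sets that satisfy (1.3).

## 2. Examples

The first example, a variant of one discussed in [8, 9], shows why subsets of the constraints enter the theorem.

**Example 2.1.** In $\mathbb R^2$, let $f_0(x)=-x_1$ and $f_1(x)=x_1^2-x_2$. Condition (1.3) fails for $J=\emptyset$ at $v=(1,0)$, and for $J=\{1\}$ at $v=(0,1)$. Accordingly, $f_0\to-\infty$ along the feasible points $(k,k^2)$, although $f_0$ is constant on every feasible ray.

Now add the constraint $f_2(x)=x_1-1\le0$, so that $f_0\ge-1$ on the feasible set. The full set $J=\{1,2\}$ still violates (1.3) at $v=(0,1)$. The smallest set that keeps $f_0$ bounded is $J=\{2\}$. For it, $K_J=\{v\mid v_1=0\}$ and (1.3) holds.

The second example shows that the empty set cannot be excluded in general.

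**Example 2.2.** In $\mathbb R^2$, let $f_0(x)=x_1^2$ and $f_1(x)=x_1^2+x_2$. The problem is feasible and bounded from below. The only nonempty subset $J=\{1\}$ violates (1.3), since $v=(0,-1)$ lies in $K_J$ and $(b^1)^Tv=-1/2$. The set $J=\emptyset$ satisfies (1.3), since $b^0=0$.

## 3. Proof of Theorem 1.1

We shall use the identity

$$
f_i(x+tv)=f_i(x)+2t\,(b^i)^Tv\qquad\text{whenever } Q_iv=0. \tag{3.1}
$$

**Theorem 3.1.** *Let $x^0\in C_I$ and $\Theta=x^0+\ker Q_0$. The following are equivalent.*

(i) *$f_0$ is bounded from below on $C_I$.*

(ii) *$f_0$ is bounded from below on $C_I\cap\Theta$.*

(iii) *Some $J\subset I$, possibly empty, satisfies* (1.3).

*Moreover, $f_0$ attains a minimum on $C_J$ for every $J$ satisfying* (1.3).

*Proof.* (i) $\Rightarrow$ (ii) is trivial.

(ii) $\Rightarrow$ (iii). Fix $\gamma$ with $f_0>\gamma$ on $C_I\cap\Theta$, and let $J\subset I$ be a smallest set such that $f_0>\gamma$ on $C_J\cap\Theta$. Given $v\in K_J$, put $J'=\{i\in J\mid (b^i)^Tv=0\}$. By (3.1), moving in the direction $v$ leaves $f_i$ unchanged for $i\in J'$ and drives it to $-\infty$ for $i\in J\setminus J'$. Also, $Q_0v=0$. Hence, for each $x\in C_{J'}\cap\Theta$ and all large $t$, we have $x+tv\in C_J\cap\Theta$, and so

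$$
\gamma<f_0(x)+2t\,(b^0)^Tv. \tag{3.2}
$$

Taking $x=x^0$ and $t\to\infty$ rules out $(b^0)^Tv<0$, so $(b^0)^Tv=0$. Now (3.2) says that $f_0>\gamma$ on $C_{J'}\cap\Theta$, and minimality gives $J'=J$. This is (1.3).

(iii) $\Rightarrow$ (i). Let $M$ be the span of the vectors $b^i$ and the columns of the matrices $Q_i$, $i\in J_0$. Then (1.3) says that $K_J\subset M^\perp$. By (3.1), orthogonal projection onto $M$ preserves every $f_i$, $i\in J_0$. Thus $f_0$ has the same infimum on $C_J$ as on the nonempty closed set

$$
D=\{x\in C_J\cap M\mid f_0(x)\le f_0(x^0)\}.
$$

Suppose that $D$ is unbounded. Choose points $r_ku^k\in D$ with $r_k\to\infty$, $\|u^k\|=1$ and $u^k\to v$. Each $f_i$, $i\in J_0$, is bounded from above on $D$, so for some constant $c$,

$$
r_k\,(u^k)^TQ_iu^k+2(b^i)^Tu^k\le c/r_k,\qquad i\in J_0 .
$$

Dropping the first term, which is nonnegative, gives $(b^i)^Tv\le0$ in the limit. Dividing by $r_k$ instead gives $v^TQ_iv\le 0$, that is, $Q_iv=0$. So the unit vector $v\in M$ lies in $K_J\subset M^\perp$, which is impossible. Therefore $D$ is compact, and $f_0$ attains a minimum on $C_J\supset C_I$. □

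The equivalence of (i) and (iii) is the first assertion of Theorem 1.1. If $J=\emptyset$ satisfies (1.3), then $f_0$ has a minimum on $C_\emptyset=\mathbb R^n$, which gives the second assertion. This completes the proof of Theorem 1.1.

Theorem 3.1 also contains [9, Theorem 3.1]. There $f_0(x)=\lambda_1x_1^2+\dots+\lambda_px_p^2+\mu x_{p+1}$ with all $\lambda_j>0$ and $\mu>0$, so $J$ is necessarily nonempty. On $\Theta$ this function equals $\mu x_{p+1}$ plus a constant. Hence (ii) says that $x_{p+1}$ is bounded from below on $C_I\cap\Theta$.

The attainment theorem, which is an ingredient of the proof in [9], now follows from ours.

**Corollary 3.2** (see [7]). *If $C_I\neq\emptyset$ and $f_0$ is bounded from below on $C_I$, then* (1.1) *has a solution.*

*Proof.* Otherwise $f_0>\gamma:=\inf_{C_I}f_0$ on $C_I$. The argument for (ii) $\Rightarrow$ (iii) applies unchanged with $\mathbb R^n$ in place of $\Theta$. It gives a set $J$ satisfying (1.3) with $f_0>\gamma$ on $C_J$. By Theorem 3.1, $f_0$ attains a minimum on $C_J$, and this minimum exceeds $\gamma$. Since $C_I\subset C_J$, this contradicts the definition of $\gamma$. □

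The two earlier results recovered in [9] follow as well.

**Corollary 3.3** ([4, 5]). *Let $C_I\ne\emptyset$ and $Q_i=0$ for all $i\in I$. Then* (1.1) *has a solution if and only if* (1.2) *holds.*

*Proof.* By Corollary 3.2, solvability is equivalent to (i). Statement (iii) does not involve the constants $\beta_i$, so we may replace them all by $0$ and take $x^0=0$. Then $C_I\cap\Theta$ is the cone described on the left of (1.2), and $f_0(v)=2(b^0)^Tv$ on it. A linear function is bounded from below on a cone exactly when it is nonnegative there. Hence (ii) is (1.2). □

**Corollary 3.4** ([6]). *Let $C_I\ne\emptyset$, and let $R$ be the set of all $v$ with $Q_iv=0$ for $i\in I_0$ and $(b^i)^Tv\le0$ for $i\in I$.*

(a) *If* (1.1) *has a solution, then $(b^0)^Tv\ge0$ for all $v\in R$.*

(b) *If $b^0=0$, or if $(b^0)^Tv>0$ for all $v\in R\setminus\{0\}$, then* (1.1) *has a solution.*

*Proof.* For $x^0\in C_I$ and $v\in R$, identity (3.1) shows that the ray $x^0+tv$, $t\ge0$, is feasible and that $f_0$ has slope $2(b^0)^Tv$ along it. This proves (a). In the first case of (b), $J=\emptyset$ satisfies (1.3). In the second, $K_I=\{0\}$, so $J=I$ does. Apply Theorem 3.1 and Corollary 3.2. □

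## 4. Concluding remarks

The choice of $J$ in our proof also explains what condition (1.3) means. Assume $C_I\ne\emptyset$, and call $J\subset I$ *bounding* if $f_0$ is bounded from below on $C_J$. Theorem 1.1, applied to the subsystem indexed by $J$, shows that $J$ is bounding exactly when it contains a set satisfying (1.3). The inclusion-minimal sets satisfying (1.3) are therefore precisely the inclusion-minimal bounding sets. In other words, to find a set $J$ for Theorem 1.1 it is enough to discard constraints, in any order, until none can be discarded without losing boundedness.
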